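# A Loewner theorem for linear statistics of free additive convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a non-degenerate compactly supported probability measure $\mu$ on $\mathbb R$, and an open interval $J$ such that $I=J+\operatorname{supp}\mu$ is an interval. We determine all continuous $f$ on $I$ for which $\int f\,d(\mu\boxplus\nu)$ is an infimum of expressions affine in $\nu$, as $\nu$ ranges over the probability measures with compact support in $J$. Up to cubic polynomials, they are the logarithmic potentials of positive charges outside $I$, where a charge at infinity contributes $-x^4$. They are also exactly the $f$ for which the statistic is concave under mixtures of $\nu$. If the minimum must be attained and the dependence on the parameters must be locally Lipschitz, then the least number of real parameters equals the number of points carrying charge.

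**MSC:** 46L54, 31A10, 47A63, 30B40.

## 1. Introduction

In this work we ask which linear statistics of a free additive convolution have a variational formula. Throughout, $\mu$ is a fixed compactly supported probability measure on $\mathbb R$ which is not a point mass, and $[a,b]$ is the convex hull of its support. For an open interval $J$, possibly unbounded, let $\mathcal P(J)$ be the set of probability measures with compact support in $J$. If $\nu\in\mathcal P(J)$, then $\mu\boxplus\nu$ has compact support in $I:=J+\operatorname{supp}\mu$. For continuous $f:I\to\mathbb R$ put
$$\Psi_f(\nu):=\int f\,d(\mu\boxplus\nu),\qquad \nu\in\mathcal P(J).$$

Write $U_\pi(z)=\int\log|z-x|\,\pi(dx)$ for the logarithmic potential of a measure $\pi$. Belius, Concetti and Genovese [BCG] proved that for $z$ to the left of the support of $\mu\boxplus\nu$,
$$U_{\mu\boxplus\nu}(z)=\inf_g\left\{\int_0^g sR_\mu'(-s)\,ds+\int\log\big(x-z+R_\mu(-g)\big)\,\nu(dx)\right\}.\tag{1.1}$$
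Here $R_\mu$ is the $R$-transform and $g$ runs over a suitable range. Although $\mu\boxplus\nu$ depends nonlinearly on $\nu$, the expression in braces is affine in $\nu$. If $\nu$ is an empirical measure, as in Kac–Rice computations, its exponential therefore factorizes over the atoms.

We say that $\Psi_f$ *has a variational formula* if there is a family $\mathcal F$ of continuous functions on $J$ with
$$\Psi_f(\nu)=\inf_{\phi\in\mathcal F}\int\phi\,d\nu\qquad\text{for all }\nu\in\mathcal P(J).\tag{1.2}$$
The family may be infinite-dimensional, and may depend on $\mu$ in any way.

### 1.1. Result for the real line and for powers

When $J=\mathbb R$, the answer is the same for every $\mu$:
$$\Psi_f\text{ has a variational formula}\iff f\text{ is a polynomial of degree at most 4 with }f''''\le0.\tag{1.3}$$
When $a=0$ and $J=(0,\infty)$, the answer for powers is
$$\begin{aligned}\Psi_{x^p}\text{ has a variational formula}&\iff p\in[0,1]\cup[2,3],\\ \Psi_{-x^p}\text{ has a variational formula}&\iff p\in\{0\}\cup[1,2]\cup[3,4].\end{aligned}\tag{1.4}$$

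Several variational formulas for the logarithm are known besides (1.1). Arizmendi and Johnston [AJ] express $U_{\mu\boxplus\nu}$, outside the sum of the convex hulls of the supports, as an entropic transport problem. Its dual has the form (1.2). Mai and Speicher [MS] and Kargin [Ka] treat determinants of matrix-valued semicircular elements.

For general $f$, the closest results are comparison theorems. Heinävaara [He] proved, for $f\in C^4(\mathbb R)$, that $\int f\,d(\mu\boxplus\nu)\ge\int f\,d(\mu*\nu)$ for all compactly supported $\mu,\nu$ if and only if $f''''\le0$. Soong [So] used the first variation of $\mu\boxplus\nu$ in $\nu$ to show that free convolution preserves the higher convex orders. Heinävaara's inequality is Jensen's inequality for $\Psi_f$ and the particular mixture $\nu=\int\delta_x\,\nu(dx)$. We determine when Jensen's inequality holds for all mixtures, which is a question about the second variation.

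### 1.2. General characterization

We assume that
$$I=J+\operatorname{supp}\mu\text{ is an interval.}\tag{1.5}$$
Equivalently, every gap of $\operatorname{supp}\mu$ is shorter than $J$, and then $I=J+[a,b]$. The assumption holds for every $J$ if $\mu$ has connected support, and for every $\mu$ if $J$ is unbounded.

Call $f\in C^4(I)$ a *potential on $I$* if
$$f''''(x)=-24\rho_\infty-6\int_{\mathbb R\setminus I}\frac{\rho(dy)}{(x-y)^4},\qquad x\in I,\tag{1.6}$$
for a number $\rho_\infty\ge0$ and a positive measure $\rho$. Let $T_y$ be the cubic Taylor polynomial of $\log|\cdot-y|$ at a fixed point of $I$. Then (1.6) says that
$$f(x)=\text{cubic polynomial}-\rho_\infty x^4+\int_{\mathbb R\setminus I}\big(\log|x-y|-T_y(x)\big)\rho(dy).\tag{1.7}$$

**Theorem 1.1.** *Let $\mu$ be non-degenerate and compactly supported, assume (1.5), and let $f:I\to\mathbb R$ be continuous. The following are equivalent.*

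*a) $\Psi_f$ has a variational formula.*

*b) $\Psi_f$ is concave on $\mathcal P(J)$.*

*c) $f$ is a potential on $I$.*

**Remark 1.2.** a) The implication c) ⇒ a) is essentially a superposition of (1.1), or of the formula of [AJ]. The new statement is b) ⇒ c). It requires concavity for only one $\mu$. As in Loewner's theorem on matrix monotone functions [Lö], an inequality forces a continuous function to extend analytically to a half-plane.

b) Assumption (1.5) cannot be dropped. Section 6 gives an example without it in which $\Psi_f$ is concave and part of the charge is negative. We do not classify the concave statistics in that case.

#### 1.2.1. Overview of the proof of Theorem 1.1

Let $\omega$ be the subordination function belonging to $\nu$. We show that the second variation of $\Psi_f$ at $\nu$ is the Loewner kernel $\frac{\Phi(w)-\Phi(w')}{w-w'}$ of a function $\Phi$. For analytic $f$ this function is
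$$\Phi(w)=\frac1{2\pi i}\oint\frac{f'(z)\,c(z)}{\omega(z)-w}\,dz,$$
with an explicit weight $c$. By Loewner's theorem, concavity makes $\Phi$ extend to the upper half-plane.

The main step is to transfer this extension to $f'$. The difficulty is that $\omega$ need not be injective, and for short $J$ one cannot arrange injectivity by choosing $\nu$. The continuation of $\Phi$ then involves a sum over the branches of $\omega^{-1}$, in which singularities could cancel.

We take $\nu$ to be a narrow semicircle law and translate it by $s$. The sum takes the form $\sum_jr_j(w)p_j(s+z_j(w))$, and its terms can be separated by differentiating in both variables. This continues $f'$ along the preimage of a large circle, and (1.5) excludes monodromy around the gaps. Moving $s$ into the complex plane then extends $f'$ to the enclosed region. Once $f'$ is holomorphic, the sign of the charge can be read off at a point mass $\nu$.

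### 1.3. The number of parameters

The formula (1.1) has a single real parameter. By a *$k$-parameter formula* we mean an identity
$$\Psi_f(\nu)=\min_{\theta\in\Theta}\int\phi(\theta,x)\,\nu(dx)\qquad\text{for all }\nu\in\mathcal P(J),\tag{1.8}$$
where $\Theta\subset\mathbb R^k$ is open, and $\phi$ is continuous in $x$ and locally Lipschitz in $\theta$. The *charged points* of a potential are the points of $\operatorname{supp}\rho$, together with $\infty$ if $\rho_\infty>0$.

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, $\Psi_f$ has a $k$-parameter formula if and only if $f$ is a potential on $I$ with at most $k$ charged points.*

Up to positive multiples and cubic polynomials, $\log|x-y|$ with $y\in\mathbb R\setminus I$ and $-x^4$ are thus the only functions needing exactly one parameter.

### 1.4. Examples

For an open interval $I\ni0$, let $I^\dagger$ be the compact set $\{0\}\cup\{1/y:y\in\mathbb R\setminus I\}$. The substitution $\lambda=1/y$ turns (1.6) into
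$$f''''(x)=-6\int_{I^\dagger}\frac{\kappa(d\lambda)}{(1-\lambda x)^4},\qquad\kappa\text{ finite and positive.}\tag{1.9}$$
Hence $f''''$ extends to the upper half-plane, with $|f''''(w)|\le C(|w|/\operatorname{Im}w)^4$. This excludes $e^x$, polynomials of degree at least five, $1/(x-y)$ for real $y$, and $\log|x-z|$ for non-real $z$. Under (1.5), neither these functions nor their negatives have a variational formula.

*Proof of (1.3).* Here $I=\mathbb R$, so $\rho=0$. ∎

*Proof of (1.4).* The cases $p\in\{0,1,2,3,4\}$ are immediate. For a potential on $(0,\infty)$, the function $|f''''|$ is nonincreasing and $x^4|f''''|$ is nondecreasing. This excludes $p\notin[0,4]$. For $0<p<4$, $x^{p-4}$ is a positive multiple of $\int_0^\infty y^{p-1}(x+y)^{-4}dy$. The sign of $p(p-1)(p-2)(p-3)$ now decides the claim. ∎

### 1.5. Organization of the paper

Section 2 collects preliminaries and computes the second variation. Section 3 constructs the variational formulas, and Section 4 contains the continuation argument. Both theorems are proved in Section 5. Section 6 gives the example mentioned in Remark 1.2.

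## 2. Preliminaries on potentials and on the variations of the free convolution

Let $\mathbb C^\pm$ be the open half-planes. For open $A\subset\mathbb R$ put $\mathbb C_A=\mathbb C^+\cup A\cup\mathbb C^-$. Let $\mathcal M_0(J)$ be the space of real measures with compact support in $J$ and total mass zero. Write $\Phi^{[1]}(w,w')=\frac{\Phi(w)-\Phi(w')}{w-w'}$, extended to the diagonal by continuity.

### 2.1. Potentials and Loewner's theorem

**Lemma 2.1.** *Let $I_n\uparrow I$ be open intervals, and let $f_n$ be a potential on $I_n$. If $f_n\to f$ locally uniformly, then $f$ is a potential on $I$.*

*Proof.* We may assume that $0\in I_1$. Testing (1.9) against a nonnegative bump function and integrating by parts shows that the measures $\kappa_n$ have bounded mass. A weak limit point $\kappa$ is carried by $\bigcap I_n^\dagger=I^\dagger$. Then $f$ satisfies (1.9) in the sense of distributions, hence classically. ∎

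We use Loewner's theorem in the following form [Lö, Do]. If $N$ is a real $C^1$ function on an open interval $J\ni0$ and the kernel $N^{[1]}$ is positive semidefinite, then
$$N(w)=N(0)+\int_{J^\dagger}\frac{w}{1-\lambda w}\,\kappa(d\lambda)$$
for a finite positive measure $\kappa$. Its conditional version goes back to Horn [Ho] and FitzGerald [Fi].

**Lemma 2.2.** *Let $\Phi$ be real and smooth on an open interval $J\ni0$, and suppose that $\iint\Phi^{[1]}d\sigma\,d\sigma\le0$ for all $\sigma\in\mathcal M_0(J)$. Then*
$$\Phi(w)=\Phi(0)+\Phi'(0)w+\tfrac12\Phi''(0)w^2-\int_{J^\dagger}\frac{w^3}{1-\lambda w}\,\kappa(d\lambda),\tag{2.1}$$
*where $\kappa$ is positive and has mass $-\Phi'''(0)/6$. In particular, $\Phi$ extends holomorphically to $\mathbb C_J$. If it extends to $\mathbb C_{J'}$ for a larger open interval $J'$, then $\kappa$ is carried by $(J')^\dagger$.*

*Proof.* Write $\Phi(w)=\Phi(0)+\Phi'(0)w-w^2N(w)$. Then
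$$\Phi^{[1]}(w,w')-\Phi^{[1]}(w,0)-\Phi^{[1]}(0,w')+\Phi^{[1]}(0,0)=-ww'N^{[1]}(w,w').$$
Taking $\sigma=\sum_j\alpha_j(\delta_{w_j}-\delta_0)$ shows that $N^{[1]}$ is positive semidefinite, so Loewner's theorem gives (2.1). The last claim follows by Stieltjes inversion for $N$. ∎

### 2.2. Subordination

For a compactly supported real measure $\pi$ put
$$G_\pi(z)=\int\frac{\pi(dx)}{z-x},\qquad L_\pi(z)=\int\log(z-x)\,\pi(dx),$$
with the principal logarithm. Our $G_\pi$ has the opposite sign to that of [BCG]. For a probability measure put also $F_\pi=1/G_\pi$ and $h_\pi(z)=F_\pi(z)-z$. The Nevanlinna representation reads
$$h_\mu(z)=-\int x\,\mu(dx)-\int\frac{\tau(dx)}{z-x},\tag{2.2}$$
where $\tau$ is a positive measure on $[a,b]$ of mass $\operatorname{Var}\mu>0$. The analogous formula holds for $\nu$, possibly with zero mass.

By the subordination theorem [BB, Theorem 4.1], there are holomorphic $u,\omega:\mathbb C^+\to\mathbb C^+$ such that $F:=F_{\mu\boxplus\nu}=F_\mu(u)=F_\nu(\omega)=u+\omega-z$. Thus
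$$u=z+h_\nu(\omega),\qquad\omega=z+h_\mu(u).\tag{2.3}$$
This system has only one solution in $\mathbb C^+\times\mathbb C^+$, because a holomorphic self-map of $\mathbb C^+$ other than the identity has at most one fixed point. Define
$$\delta:=1-h_\mu'(u)h_\nu'(\omega),\qquad c:=\frac{F^2h_\mu'(u)}{\delta}.\tag{2.4}$$

Let $y=\operatorname{Im}z$. By (2.2), $|h_\mu'(u)|\le\operatorname{Im}h_\mu(u)/\operatorname{Im}u$, and likewise for $\nu$. Hence
$$|h_\mu'(u)h_\nu'(\omega)|\le\Big(1-\frac y{\operatorname{Im}\omega}\Big)\Big(1-\frac y{\operatorname{Im}u}\Big),\qquad\text{so}\qquad|\delta|\ge\frac y{\operatorname{Im}\omega}.$$
For $z$ in a bounded set and $\nu$ supported in a fixed compact set, it follows that
$$\operatorname{Im}u,\ \operatorname{Im}\omega\ge y,\qquad|u|,|\omega|,|F|\le Cy^{-1},\qquad|c|\le Cy^{-6}.\tag{2.5}$$
Differentiating (2.3) gives
$$u'=F_\nu'(\omega)/\delta,\qquad\omega'=F_\mu'(u)/\delta.\tag{2.6}$$
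Finally,
$$L_{\mu\boxplus\nu}(z)=L_\mu(u)+L_\nu(\omega)-\log(u+\omega-z),\tag{2.7}$$
since both sides have derivative $1/F$ and their difference vanishes at $i\infty$. This is a complex form of the identity behind (1.1). We extend $u,\omega,c$ to $\mathbb C^-$ by reflection.

### 2.3. First and second variation

An *almost analytic extension* of $\varphi\in C_c^\infty(\mathbb R)$ is an extension $\tilde\varphi\in C_c^\infty(\mathbb C)$ such that $\bar\partial\tilde\varphi$ vanishes to infinite order on $\mathbb R$. Let $K$ be holomorphic off $\mathbb R$ and locally bounded by a power of $1/|\operatorname{Im}z|$. As in the Helffer–Sjöstrand formula, put
$$\langle\varphi,K\rangle_\pm=-\frac1\pi\int_{\mathbb C^\pm}\bar\partial\tilde\varphi\,K\,d^2z=\mp\frac1{2\pi i}\lim_{y\downarrow0}\int_{\mathbb R}(\tilde\varphi K)(x\pm iy)\,dx,$$
and $\langle\varphi,K\rangle=\langle\varphi,K\rangle_++\langle\varphi,K\rangle_-$. The second expression comes from Stokes' theorem, and shows that the choice of extension is irrelevant. The Cauchy–Pompeiu formula and an integration by parts give
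$$\int\varphi\,d\pi=\langle\varphi,G_\pi\rangle=-\langle\varphi',L_\pi\rangle.\tag{2.8}$$

For real $f\in C_c^\infty(\mathbb R)$ define
$$\Phi(w):=\Big\langle f',\frac c{\omega-w}\Big\rangle,\qquad w\in\mathbb R.\tag{2.9}$$
This function is real by symmetry, and smooth by (2.5).

**Proposition 2.3.** *Let $f\in C_c^\infty(\mathbb R)$ be real, $\nu\in\mathcal P(J)$ and $\sigma\in\mathcal M_0(J)$. Along any segment $\nu+\varepsilon\sigma$ in $\mathcal P(J)$ the function $\Psi_f$ is $C^2$, and at $\varepsilon=0$*
$$\partial_\varepsilon\Psi_f=-\int\langle f',\log(\omega-x)\rangle\,\sigma(dx),\qquad\partial_\varepsilon^2\Psi_f=\langle f',c\,G_\sigma(\omega)^2\rangle.\tag{2.10}$$
*If $\Psi_f$ is concave on $\mathcal P(J)$, then for every $\nu\in\mathcal P(J)$ and $\sigma\in\mathcal M_0(J)$,*
$$\iint\Phi^{[1]}d\sigma\,d\sigma=\langle f',c\,G_\sigma(\omega)^2\rangle\le0.\tag{2.11}$$

The first variation is due to Belinschi and Shlyakhtenko [BS].

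*Proof.* The Jacobian of (2.3) is $\delta\ne0$. By the implicit function theorem and uniqueness, $u(z)$ and $\omega(z)$ are analytic in $\varepsilon$. Their derivatives satisfy
$$\dot u=h_\nu'(\omega)\dot\omega-F^2G_\sigma(\omega),\qquad\dot\omega=h_\mu'(u)\dot u,$$
so $\dot\omega=-c\,G_\sigma(\omega)$. The right side of (2.7) is stationary in $u$ and in $\omega$. Therefore
$$\partial_\varepsilon L_{\mu\boxplus(\nu+\varepsilon\sigma)}=L_\sigma(\omega),\qquad\partial^2_\varepsilon L_{\mu\boxplus(\nu+\varepsilon\sigma)}=-c\,G_\sigma(\omega)^2.\tag{2.12}$$
Now (2.10) follows from (2.8), since (2.5) justifies differentiation under the integral.

The equality in (2.11) holds because $\Phi^{[1]}(w,w')=\langle f',c(\omega-w)^{-1}(\omega-w')^{-1}\rangle$. For the inequality, note that $(1-\eta)\nu+\eta|\sigma|/\|\sigma\|$ can be perturbed by small multiples of $\sigma$ within $\mathcal P(J)$. Apply (2.10) at that measure and let $\eta\downarrow0$, using (2.5) again. ∎

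## 3. Variational formulas for potentials

Assume (1.5). The range of $g$ in (1.1) depends on $\nu$. Outside $I$, the substitution $g=-G_\mu(v)$ gives a version of (1.1) whose range does not.

**Proposition 3.1.** *For real $y\le\inf I$ and $\nu\in\mathcal P(J)$,*
$$U_{\mu\boxplus\nu}(y)=\min_{v<a}\Big\{U_\mu(v)-\log|F_\mu(v)|+\int\log|y+h_\mu(v)-x|\,\nu(dx)\Big\}.\tag{3.1}$$
*For $y\ge\sup I$ the same holds with $v>b$. The functions $\omega$ and $c$ extend analytically to $\mathbb R\setminus I$, where $\omega$ is real and injective and $c>0$. There*
$$\partial_\varepsilon^2U_{\mu\boxplus(\nu+\varepsilon\sigma)}(y)=-c(y)\,G_\sigma(\omega(y))^2.\tag{3.2}$$

*Proof.* By symmetry let $y\le\inf I$. Let $[a',b']$ be the convex hull of $\operatorname{supp}\nu$, so that $y<a+a'$. For $v<a$, the number $|F_\mu(v)|$ is a harmonic mean of numbers in $[a-v,b-v]$. Hence $-h_\mu(v)\in[a,b]$, and
$$w(v):=y+h_\mu(v)\le\inf J<a'.$$
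In the same way, $T(v):=y+h_\nu(w(v))$ lies in $[y-b',y-a']\subset(-\infty,a)$.

The expression in braces has derivative $h_\mu'(v)\big(G_\nu(w(v))-G_\mu(v)\big)$. This has the sign of $F_\mu(v)-F_\nu(w(v))=v-T(v)$, which is negative near $-\infty$ and positive near $a$.

At a zero, $(v,w)$ solves (2.3) with $z=y$, and $F_\mu(v)=F_\nu(w)=v+w-y=:F<0$. Moreover
$$F_\mu'(v)=F^2\int\frac{\mu(dx)}{(x-v)^2}\le\frac{|F|}{a-v},$$
and similarly for $\nu$. Thus
$$\frac1{F_\mu'(v)}+\frac1{F_\nu'(w)}\ge\frac{a+a'-v-w}{y-v-w}>1,$$
which is equivalent to $T'(v)=h_\mu'(v)h_\nu'(w)<1$. So $v-T(v)$ crosses zero only upwards. It therefore has exactly one zero, which is the global minimizer.

At this solution $\delta>0$, so it depends analytically on $z$ near $y$, and on $\varepsilon$. By (2.6) both coordinates have positive derivative in $z$, so they lie in $\mathbb C^+$ for nearby $z\in\mathbb C^+$. By uniqueness they are $u(z)$ and $\omega(z)$. Taking real parts in (2.7) and (2.12) and letting $z\to y$ proves (3.1) and (3.2).

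Finally, $c>0$ and $\omega'>0$ by (2.4) and (2.6). Injectivity follows because $\omega\le\inf J$ to the left of $I$, and $\omega\ge\sup J$ to the right of $I$. ∎

The first three moments of $\mu\boxplus\nu$ agree with those of $\mu*\nu$, so they are affine in $\nu$. The fourth moment satisfies
$$-\int x^4\,d(\mu\boxplus\nu)=-\int x^4\,d(\mu*\nu)+2\operatorname{Var}(\mu)\min_{\theta\in\mathbb R}\int(x-\theta)^2\,\nu(dx).\tag{3.3}$$

**Corollary 3.2.** *If $f$ is a potential on $I$, then $\Psi_f$ has a variational formula.*

*Proof.* By (1.7), (3.1) and (3.3), $\Psi_f$ is an integral of concave functions, so it is concave. For $\nu_0\in\mathcal P(J)$ put
$$\phi_{\nu_0}(x)=\Psi_f(\nu_0)+\partial_\varepsilon\Psi_f\big(\nu_0+\varepsilon(\delta_x-\nu_0)\big)\big|_{\varepsilon=0+}.$$
When all measures are supported in a compact subinterval of $J$, we may cut off $f$ and use (2.10). This shows that $\phi_{\nu_0}$ is continuous and that
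$$\int\phi_{\nu_0}\,d\nu=\Psi_f(\nu_0)+\partial_\varepsilon\Psi_f\big(\nu_0+\varepsilon(\nu-\nu_0)\big)\big|_{\varepsilon=0+}.$$
By concavity this is at least $\Psi_f(\nu)$, with equality for $\nu=\nu_0$. ∎

## 4. Analytic continuation of the test function

This section proves the following.

**Proposition 4.1.** *Let $J$ be bounded and satisfy (1.5). Let $f\in C_c^\infty(\mathbb R)$ be real, with $\Psi_f$ concave on $\mathcal P(J)$. Then $f'|_I$ extends holomorphically to $\mathbb C_I$.*

### 4.1. Separating the terms of a sum

The next lemma combines Abel's elimination method for functional equations with Bernstein's argument on separate analyticity.

**Lemma 4.2.** *Let $S\subset\mathbb R$ be an open interval and $\Delta\subset\mathbb C$ an open disc. Let $z_j,r_j$, $1\le j\le d$, be holomorphic on $\Delta$, with all $r_j$ and all $z_j'-z_k'$, $j\neq k$, free of zeros. Let $E:S\times\Delta\to\mathbb C$ be locally bounded and holomorphic in its second variable. Suppose that for some $w_1\in\Delta$ and some $p_j$ holomorphic near $S+z_j(w_1)$,*
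$$E(s,w)=\sum_{j=1}^dr_j(w)\,p_j\big(s+z_j(w)\big)\qquad\text{near }S\times\{w_1\}.$$
*Then each $\phi_j(s,w)=p_j(s+z_j(w))$ continues holomorphically to a neighbourhood of $S\times\Delta$ in $\mathbb C^2$, and $E=\sum r_j\phi_j$ on $S\times\Delta$. If $E=0$, then each $p_j$ is entire.*

*Proof.* We first extend $E$. After a Möbius change of variable, $\Delta$ is the unit disc and $w_1=0$. Write $E=\sum a_n(s)w^n$ and fix $s_0\in S$. On a small complex disc about $s_0$, the $a_n$ are holomorphic and satisfy $|a_n|\le C\epsilon^{-n}$ for some $\epsilon>0$. On its real diameter, $|a_n|\le C_\vartheta\vartheta^{-n}$ for every $\vartheta<1$. The two-constants theorem in each half-disc gives $|a_n|\le C'_\vartheta\vartheta^{-2n}$ on a smaller disc, independent of $n$. So $E$ is holomorphic near $S\times\Delta$.

Since $\partial_w\phi_j=z_j'\partial_s\phi_j$, we have
$$\partial_w^kE=\sum_jM_{kj}(w,\partial_s)\phi_j,\qquad0\le k<d.$$
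Here $M_{kj}=r_j(z_j')^k\partial_s^k+\text{lower order terms}$, with coefficients that are holomorphic in $w$ and independent of $s$. These operators commute, so Cramer's rule gives
$$\mathcal L(w,\partial_s)\phi_j=H_j,\qquad\mathcal L=\det(M_{kj}),\tag{4.1}$$
with $H_j$ holomorphic near $S\times\Delta$. The leading coefficient of $\mathcal L$ is $\prod_jr_j\prod_{j<k}(z_k'-z_j')$, which has no zeros.

Fix a compact interval $S'\subset S$ and a path in $\Delta$ starting at $w_1$. Choose a convex complex neighbourhood $N$ of $S'$ such that $H_j$ is holomorphic near the product of $N$ and the path. Suppose that $\phi_j$ has been continued, near $S'$, up to a point $w$ of the path. For this $w$, (4.1) is an ordinary differential equation in $s$ with constant coefficients. Hence the current branch of $p_j$ extends to $N+z_j(w)$. This continues $\phi_j$ by a further step, whose length is bounded below along the path. So $\phi_j$ continues along the whole path, and the monodromy theorem gives the first claim.

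If $E=0$, then $H_j=0$, and (4.1) makes $p_j$ an exponential polynomial. ∎

The relation $\partial_w\phi_j=z_j'\partial_s\phi_j$ survives continuation. The lemma therefore continues $p_j$ analytically along $s+z_j(w)$, as $(s,w)$ follows any path in $S\times\Delta$.

### 4.2. Convolution with a narrow semicircle law

For the rest of the section, $\nu$ is the semicircle law on $[-2\sqrt t,2\sqrt t]$ and $G=G_{\mu\boxplus\nu}$. We use the following results of Biane [Bi]. The function $G$ extends continuously to $\overline{\mathbb C^+}$. The measure $\mu\boxplus\nu$ has density $-\frac1\pi\operatorname{Im}G$, which is real analytic on the open set $B$ where it is positive. In particular, $G$ continues holomorphically across $B$. Put
$$X=\mathbb C^+\cup B,\qquad x_-=\inf B,\qquad x_+=\sup B.$$

Since $h_\nu=-tG_\nu$, the formulas (2.3), (2.4) and (2.6) give
$$u=z-tG,\qquad\omega=\frac1G+tG,\qquad c=(G^{-2}-t)\,h_\mu'(u)\,u'.$$
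On $X$ we have $u\in\mathbb C^+$, and so $\omega=z+h_\mu(u)\in\mathbb C^+$. On $(\mathbb R\setminus B)\cup\{\infty\}$ the function $G$ is real, so $\omega$ is either infinite or real with $|\omega|\ge2\sqrt t$. We obtain three facts.

- The functions $\omega$ and $c$ continue holomorphically to a neighbourhood of $X$, and $\omega:X\to\mathbb C^+$ is proper. All preimages under $\omega$ below are taken in $X$.
- There is a disc $\Delta_0$ about $0$, of radius less than $\sqrt t$, at positive distance from $\omega(X)$.
- For large $|z|$ the functions $\omega$ and $c$ are holomorphic, with $\omega=z+O(1)$ and $c\to\operatorname{Var}\mu>0$.

Let $S=(\inf J+3\sqrt t,\ \sup J-3\sqrt t)$. The spectra of two self-adjoint operators are within Hausdorff distance the norm of their difference. Hence $\overline B$ is within Hausdorff distance $2\sqrt t$ of $\operatorname{supp}\mu$. By (1.5) we can take $t$ so small that
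$$\text{every gap of }\overline B\text{ is shorter than }S.\tag{4.2}$$
Then $B+S$ is an interval, and it contains any given compact subset of $I$ once $t$ is small.

### 4.3. The preimage of a large circle

Put $\varrho(w)=|w-i|/|w+i|$. For $R<1$ consider the disc $W=\{\varrho<R\}\subset\mathbb C^+$, its boundary $\Lambda$, and $Y=\omega^{-1}(\Lambda)$. By a *crosscut* we mean an analytic arc in $\mathbb C^+$ whose two endpoints lie in $B$, and which meets $\mathbb R$ transversally there. A crosscut is *short* if its projection to $\mathbb R$ is shorter than $S$.

**Lemma 4.3.** *There are $R$ arbitrarily close to $1$ for which $\Lambda$ meets $\Delta_0$ and the following hold.*

*a) $c\,\omega'\ne0$ on $Y$, and distinct points of $Y$ with the same image have different values of $\omega'$.*

*b) $Y$ is a finite disjoint union of crosscuts, and $\omega$ is injective on each of them.*

*c) Apart from one crosscut $\beta_0$, they are all short.*

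*Proof.* **a)** The zeros of $c\,\omega'$ in $X$ are countable. We claim that the pairs $z\ne\hat z$ in $X$ with $\omega(z)=\omega(\hat z)$ and $\omega'(z)=\omega'(\hat z)\ne0$ are isolated. Otherwise two local inverses of $\omega$ would differ by a constant $e\ne0$, say with $\operatorname{Im}e\ge0$. Then $\omega(\cdot+e)=\omega$ on $\mathbb C^+$, which contradicts $\omega=z+O(1)$. So a) fails for only countably many $R$.

**b)** The real analytic function $(\varrho\circ\omega)^2$ on $B$ has countably many critical values, which we avoid. Then $Y$ is a compact one-dimensional manifold with boundary $Y\cap B$, and it meets $\mathbb R$ transversally. The map $\omega$ immerses $Y$ in the arc $\Lambda\setminus\Delta_0$. Hence no component is closed, and $\omega$ is injective on each component.

**c)** By (4.2) there are points
$$\xi_0<x_-<\xi_1<\dots<\xi_n<x_+<\xi_{n+1},\qquad\xi_1,\dots,\xi_n\in B,$$
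whose consecutive differences are less than the length of $S$. Divide the rectangle $[\xi_0,\xi_{n+1}]\times[0,1]$ into boxes by vertical segments over $\xi_1,\dots,\xi_n$. These segments and the top side form a compact subset of $X$, which $Y$ avoids for $R$ near $1$.

On each of the two outer vertical sides, $\varrho\circ\omega$ equals $1$ at the foot, is real analytic near the foot, and is less than $1$ above it. So for $R$ near $1$, the set $Y$ crosses each outer side exactly once, transversally. A crosscut that leaves the rectangle through one side must return through the other. Call it $\beta_0$. Every other crosscut stays in a single box, and is therefore short. ∎

Fix such an $R$. Let $V$ be the union of $\Delta_0$ and an open disc which contains $\overline W$ and has closure in $\mathbb C^+$.

### 4.4. A Cauchy integral

Put
$$p(z)=-\frac1{2\pi i}\int\frac{f'(x)}{x-z}\,dx\quad(z\in\mathbb C^-),\qquad p^*(z)=\overline{p(\bar z)}\quad(z\in\mathbb C^+).$$
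Both functions are smooth up to $\mathbb R$, where $f'=p+p^*$. It suffices to continue $p$.

The set $Z=\omega^{-1}(\overline V)$ is compact in $X$. Choose $\chi\in C_c^\infty(B)$ equal to $1$ near $Z\cap\mathbb R$, and set
$$C(s,w)=\frac1{2\pi i}\int\frac{\chi(x)\,p(s+x)\,c(x)}{\omega(x)-w}\,dx,\qquad s\in S,\quad w\in V\setminus\omega(B).$$
The next lemma is the only place in this section where concavity is used.

**Lemma 4.4.** *There is a locally bounded function $A$ on $S\times V$, holomorphic in the second variable, which equals $C$ on $S\times\Delta_0$.*

*Proof.* For $s\in S$, the statistic $\Psi_{f(s+\cdot)}$ is concave on $\mathcal P(J-s)$, and $\nu\in\mathcal P(J-s)$. Let $\Phi_s$ be the corresponding function (2.9). By (2.11) and Lemma 2.2, it extends holomorphically to $V$. The extension is locally bounded in $(s,w)$ by (2.1), since the derivatives of $\Phi_s$ at $0$ are continuous in $s$.

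Write $f'(s+\cdot)=\chi\,p(s+\cdot)+q_s$. For real $w\in\Delta_0$,
$$\Phi_s(w)=\Big\langle f'(s+\cdot),\frac c{\omega-w}\Big\rangle_-+\Big\langle q_s,\frac c{\omega-w}\Big\rangle_+-C(s,w).\tag{4.3}$$
The first term is holomorphic on $V$, because the reflected values of $\omega$ that occur in it stay away from $V$.

For the second term, note that $q_s=p^*(s+\cdot)$ near $Z\cap\mathbb R$. Take a smooth cutoff $\psi$ which equals $1$ near $Z$, and whose support meets $\mathbb R$ only in the interior of $\{\chi=1\}$. In $\mathbb C^+$ we may use the almost analytic extension $\psi\,p^*(s+\cdot)+(1-\psi)\tilde q_s$. Its $\bar\partial$-derivative vanishes near $Z$, so the second term also extends holomorphically to $V$.

Both terms are locally bounded in $(s,w)$, since the extensions can be chosen smooth in $s$. Solving (4.3) for $C$ defines $A$. ∎

Put $D=C-A$. This function vanishes on $S\times\Delta_0$ and jumps across $\omega(B)$. We describe it near a point $w_0\in\Lambda$.

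The point $w_0$ has finitely many preimages. Let $z_1,\dots,z_d$ be the corresponding local inverses of $\omega$, defined on a disc $\Delta$ about $w_0$, and put $r_j=c(z_j)z_j'$. For small $\Delta$, properness shows that these inverses account for all of $\omega^{-1}(\Delta)$. By Lemma 4.3 a), they satisfy the hypotheses of Lemma 4.2.

If $z_j(w_0)$ is real, the part of $C$ coming from $x$ near $z_j(w_0)$ is a Cauchy integral along the arc $\{\operatorname{Im}z_j=0\}$. By Plemelj's formula, its value on the side $\operatorname{Im}z_j>0$ exceeds its value on the other side by $r_j\,p(s+z_j)$. Therefore
$$E(s,w):=D(s,w)+\sum_{j:\ \operatorname{Im}z_j(w)<0}r_j(w)\,p\big(s+z_j(w)\big)\tag{4.4}$$
extends to a locally bounded function on $S\times\Delta$ which is holomorphic in $w$. The argument treats each $j$ separately, so the arcs may cross or coincide.

### 4.5. Continuation along the crosscuts

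Parametrize $\Lambda$ counterclockwise by $w(\theta)$, $0\le\theta\le1$, with $w(0)=w(1)\in\Delta_0$. Parametrize each crosscut $\beta$ by an interval $[\theta_\beta^-,\theta_\beta^+]$ so that $\omega(\beta(\theta))=w(\theta)$. Let $z_\beta$ be the inverse of $\omega$ along $\beta$, and put $r_\beta=c(z_\beta)z_\beta'$. By transversality, $z_\beta(w(\theta))$ lies in $\mathbb C^-$ just before $\theta^-_\beta$ and just after $\theta_\beta^+$. Call $\theta$ *regular* if it is none of the $\theta_\beta^\pm$.

**Lemma 4.5.** *For every crosscut $\beta$, the function $p$ has an analytic continuation $p_\beta$ along the family of paths $s+\beta$, $s\in S$. At both ends, $p_\beta$ agrees with $p$ below the real axis. For every regular $\theta$,*
$$D(s,w)=\sum_{\beta:\ \theta_\beta^-<\theta<\theta_\beta^+}r_\beta(w)\,p_\beta\big(s+z_\beta(w)\big)\qquad\text{near }S\times\{w(\theta)\}.\tag{4.5}$$

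*Proof.* **Step 1: short crosscuts have no monodromy.** Suppose that $\beta$ is short and that $p$ continues along all the paths $s+\beta$. Choose $\xi\in\mathbb R$ such that $s(\theta):=\xi-\operatorname{Re}\beta(\theta)$ lies in $S$ for all $\theta$. Then $p$ continues along
$$s(\theta)+\beta(\theta)=\xi+i\operatorname{Im}\beta(\theta),$$
which is a closed path inside a line.

Continuation along such a path returns to the initial germ. Indeed, in the Riemann surface of germs, each component of the preimage of the line is a one-manifold mapped to the line by a local homeomorphism, hence injectively. So the final branch agrees with $p$ below $\xi$. By the identity theorem it agrees with $p$ below all of $S+\beta(\theta_\beta^+)$.

**Step 2: the forward sweep.** We construct the $p_\beta$ and prove (4.5) for increasing $\theta<\theta^+_{\beta_0}$. Near $\theta=0$ both sides vanish.

Suppose this has been done for all regular $\theta<\theta_0$, where $\theta_0<\theta_{\beta_0}^+$. Form $E$ as in (4.4) at $w_0=w(\theta_0)$, and let $w_1$ be a slightly earlier point of $\Lambda$. Near $S\times\{w_1\}$, (4.5) gives
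$$E=\sum_jr_j\,p_j(s+z_j).$$
Here $p_j=p_\beta$ for the crosscuts already begun, and $p_j=p$ for those beginning at $\theta_0$. Lemma 4.2 continues every $p_j$ past $\theta_0$ and preserves this identity. (If $d=0$, then $E=0$ by the identity theorem.)

Any crosscut ending at $\theta_0$ is short. By Step 1, just after $\theta_0$ its term equals the corresponding term of the sum in (4.4). Cancelling these terms gives (4.5) just after $\theta_0$, which completes the induction.

**Step 3: the remaining crosscut.** Run the same argument backwards from $\theta=1$. It gives continuations $\check p_\beta$ of $p$, starting at the terminal ends of the crosscuts, which satisfy (4.5) for $\theta>\theta^-_{\beta_0}$.

Fix a regular $\theta_*\in(\theta^-_{\beta_0},\theta^+_{\beta_0})$. For the crosscuts present at $\theta_*$ put $e_\beta=p_\beta-\check p_\beta$. Subtracting the two versions of (4.5) gives
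$$\sum_\beta r_\beta(w)\,e_\beta\big(s+z_\beta(w)\big)=0.\tag{4.6}$$
By Lemma 4.2, each $e_\beta$ is entire. Hence $p_\beta=\check p_\beta+e_\beta$ continues along the rest of $\beta$, and arrives as $p+e_\beta$. For $\beta\ne\beta_0$, Step 1 gives $e_\beta=0$. Then (4.6) forces $e_{\beta_0}=0$ as well. So the two sweeps agree at $\theta_*$, and together they prove the lemma. ∎

### 4.6. Continuation to the half-plane

*Proof of Proposition 4.1.* Let $P$ be a polynomial and $B_R=B\cap\omega^{-1}(W)$. Since $A$ is holomorphic near $\overline W$, Cauchy's formula gives
$$\oint_\Lambda D\,P\,dw=\oint_\Lambda C\,P\,dw=-\int_{B_R}p(s+x)\,c(x)\,P(\omega(x))\,dx.$$
The exchange of integrals is justified by transversality. By (4.5), the left side equals $\sum_\beta\int_\beta p_\beta(s+z)\,c(z)P(\omega(z))\,dz$.

The crosscuts and the finitely many intervals of $B_R$ form the oriented boundary of $\Omega=\mathbb C^+\cap\omega^{-1}(W)$. Fix $s_0\in S$. Let $\hat p(z)$ denote $p_\beta(s_0+z)$ near each $\beta$, and $p(s_0+z)$ on $\mathbb R$. By Lemma 4.5, these definitions agree near the endpoints of the crosscuts. For small real $\varepsilon$ we have shown that
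$$\oint_{\partial\Omega}\hat p(z+\varepsilon)\,c(z)\,P(\omega(z))\,dz=0.$$
Translate the variable, and use Cauchy's theorem to move each arc $\beta+\varepsilon$ back to $\beta$. This gives
$$\oint_{\partial\Omega}\hat p(z)\,c(z-\varepsilon)\,P(\omega(z-\varepsilon))\,dz=0.\tag{4.7}$$

The left side of (4.7) is holomorphic in $\varepsilon$ on the union of $\mathbb C^-$ and a small disc about $0$. So (4.7) also holds for $\varepsilon=-iT$ with any $T>0$. Take a closed disc containing $\overline\Omega$. For large $T$, the function $\omega(\cdot+iT)$ is injective near this disc, and $c(\cdot+iT)$ has no zeros there. By Runge's theorem, the functions $c(\cdot+iT)P(\omega(\cdot+iT))$ approximate every polynomial uniformly on the disc. Hence
$$\oint_{\partial\Omega}\hat p(z)\,z^n\,dz=0\qquad\text{for all }n\ge0.$$

The Cauchy integral of $\hat p$ over $\partial\Omega$ therefore vanishes near infinity, and so on all of $\mathbb C^-$. It is holomorphic on $\Omega$. By Plemelj's formula, its boundary values from above on $B_R$ are $p(s_0+\cdot)$. Thus $p(s_0+\cdot)$ continues across $B_R$ to $\Omega$.

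Let $R\uparrow1$. Since $X$ is path connected, the components of $\omega^{-1}(W)$ containing a fixed point of $B$ increase to $X$. The continuations to these components agree, so $p$ extends holomorphically to $\mathbb C_{B+s_0}$.

For nearby values of $s_0$ the sets $B+s_0$ overlap, so the extension to $\mathbb C^+$ does not depend on $s_0\in S$. Hence $p$ extends to $\mathbb C_{B+S}$, and so do $p^*$ and $f'=p+p^*$. Letting $t\downarrow0$ completes the proof. ∎

## 5. Positivity of the charge (Proof of Theorems 1.1 and 1.3)

**Proposition 5.1.** *Under the assumptions of Proposition 4.1, $f$ is a potential on $I$.*

*Proof.* Translate $J$ and $f$ so that $0\in J$, and let $q$ be the extension of $f'$ to $\mathbb C_I$. Take $\nu=\delta_0$, for which $\omega=F_\mu$ and $c=F_\mu^2h_\mu'$.

Let $\mathbb E$ be the complement, in the Riemann sphere, of the closed disc with diameter $[a,b]$. From a finite point of $\mathbb E$, the segment $[a,b]$ subtends an angle less than $\pi/2$. So for finite $z,z'\in\mathbb E$, the values of $(z-x)^{-1}(z'-x)^{-1}$, $x\in[a,b]$, lie in an open half-plane bounded by a line through $0$.

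Integrating against $\mu$ shows that $G_\mu$ is injective on $\mathbb E$, a fact due to Thale [Th]. Integrating against the measure $\tau$ of (2.2) shows that $h_\mu'$ has no finite zeros in $\mathbb E$. Since $c(\infty)=\operatorname{Var}\mu>0$, the function $c$ has a zero-free holomorphic square root on $\mathbb E$, which is real on the real axis.

Let $\Gamma$ be a slightly larger concentric circle, bounding a closed disc in $\mathbb C_I$. Choose an almost analytic extension of $f'$ which equals $q$ near that disc. For $\sigma\in\mathcal M_0(J)$ supported close to $0$, (2.11) and Stokes' theorem give
$$\frac1{2\pi i}\oint_\Gamma q\,c\,\psi^2\,dz\le0\tag{5.1}$$
with $\psi=G_\sigma(F_\mu)$.

These $\psi$ form a real vector space, and (5.1) passes to its uniform closure on $\Gamma$. Taking divided differences at $0$ shows that the closure contains $G_\mu^n$ for all $n\ge2$. By the injectivity of $G_\mu$ and Runge's theorem, it then contains every $\psi$ which is holomorphic on $\mathbb E$, real on the real axis, and $O(z^{-2})$ at infinity.

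In particular, we may take $\psi=G_\sigma/\sqrt c$ for any $\sigma\in\mathcal M_0((a,b))$. Then (5.1) becomes $\iint q^{[1]}d\sigma\,d\sigma\le0$. Apply Lemma 2.2 to $q$, with the origin moved into $(a,b)$ and with $I$ as the larger interval. Differentiating (2.1) three times gives (1.9). ∎

*Proof of Theorem 1.1.* The implication a) ⇒ b) is immediate, and c) ⇒ a) is Corollary 3.2.

Assume b). Take bounded open intervals $J_n\uparrow J$ with closures in $J$, each longer than every gap of $\operatorname{supp}\mu$. Let $\varphi_n$ be smooth probability densities with supports shrinking to $0$, such that $\overline{J_n}+\operatorname{supp}\varphi_n\subset J$. Choose real $f_n\in C_c^\infty(\mathbb R)$ equal to $\int f(\cdot+s)\varphi_n(s)\,ds$ on $I_n=J_n+[a,b]$. Then
$$\Psi_{f_n}(\nu)=\int\Psi_f(\nu*\delta_s)\,\varphi_n(s)\,ds$$
is concave on $\mathcal P(J_n)$. By Proposition 5.1, $f_n$ is a potential on $I_n$. Lemma 2.1 now gives c). ∎

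*Proof of Theorem 1.3.* Suppose that $f$ is a potential with at most $k$ charged points. Adding the formulas (3.1) and (3.3) gives (1.8), with one parameter for each charged point.

Conversely, assume (1.8). By Theorem 1.1, $f$ is a potential. Suppose that it has more than $k$ charged points. Write $f=f_0+f_1$, where both terms are potentials, $f_0$ has more than $k$ charged points, and the measure $\rho$ of $f_0$ has compact support. By (3.2) and (3.3), with $\rho$ and $\rho_\infty$ those of $f_0$,
$$\partial_\varepsilon^2\Psi_{f_0}(\nu+\varepsilon\sigma)=-4\rho_\infty\operatorname{Var}(\mu)\Big(\int x\,d\sigma\Big)^2-\int c(y)\,G_\sigma(\omega(y))^2\rho(dy).\tag{5.2}$$

Fix distinct points $x_0,\dots,x_{k+1}\in J$, and let $\sigma\ne0$ be a measure of total mass zero on them. The rational function $G_\sigma$ has at most $k$ finite zeros, and at most $k-1$ if $\int x\,d\sigma=0$. Since $\omega$ is injective on $\mathbb R\setminus I$ and $c>0$ there, (5.2) is negative.

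Thus $\Psi_f$ is strictly concave on the $(k+1)$-dimensional open simplex of probability measures with support $\{x_0,\dots,x_{k+1}\}$. It is $C^1$ there by (2.10). Its gradient is continuous and injective, so its image is open in $\mathbb R^{k+1}$.

On the other hand, if $\theta$ attains the minimum in (1.8) at $\nu$, then the gradient at $\nu$ is
$$\big(\phi(\theta,x_j)-\phi(\theta,x_0)\big)_{1\le j\le k+1}.$$
So the gradient takes values in a locally Lipschitz image of an open subset of $\mathbb R^k$. Such a set has Lebesgue measure zero in $\mathbb R^{k+1}$, which is a contradiction. ∎

## 6. Negative charges when $I$ is not an interval

Let $\mu=\frac12(\delta_{-1}+\delta_1)$ and $J=(-\eta,\eta)$. Let $f=U_\rho$ for the signed measure
$$\rho=\mathbf 1_{[-1/2,\,-1/5]}\,dy-\alpha\,\mathbf 1_{[3,4]}\,dy.$$

**Proposition 6.1.** *For small $\eta,\alpha>0$, the statistic $\Psi_f$ is concave on $\mathcal P(J)$, but $f$ has no representation (1.6) on $I$ with a positive measure.*

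*Proof.* Here $h_\mu(u)=-1/u$. For $\nu=\delta_0$ and $y\in\operatorname{supp}\rho$, the system (2.3) has the real solution $u=y$, $\omega=y-1/y\ge3/2$, with $\delta=1$. As $\eta\to0$, the function $h_\nu$ tends to $0$ on $\{|w|\ge1\}$, uniformly in $\nu\in\mathcal P(J)$. By the implicit function theorem, the solution persists for all $\nu\in\mathcal P(J)$ when $\eta$ is small. Moreover, uniformly in $\nu$ and $y$,
$$\omega(y)\to y-y^{-1},\qquad\omega'(y)\to1+y^{-2},\qquad c(y)\to(1-y^{-2})^2.$$

As in the proof of Proposition 3.1, (3.2) holds at these $y$. So the second variation of $\Psi_f$ is $-\int c\,G_\sigma(\omega)^2d\rho$. For small $\eta$ we have
$$\omega([3,4])\subset[2,4]\subset\omega([-\tfrac12,-\tfrac15]).$$
Changing variables, the second variation is at most $(C\alpha-C^{-1})\int_2^4G_\sigma(w)^2\,dw$, for an absolute constant $C$. This is nonpositive for small $\alpha$.

Finally, the measure in (1.6) is determined by the continuation of $f''''$ to $\mathbb C^+$. It would therefore have to be $\rho$, which is negative on $[3,4]$. ∎
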